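# Density Estimation when Group Membership is Missing Not at Random and Verification is Rougher than the Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

When disease status is verified for only some subjects, the density of a test result in the diseased group is usually estimated by assuming that it is smooth and that the status is missing at random (MAR). We ask whether smoothness can take the place of MAR. Suppose that both group densities are positive on $[0,1]$ with $s\ge2$ square integrable derivatives, and that the log odds of verification is an unknown bounded function $m$ of the test result plus an unknown constant $\gamma$ times the disease status. We show that $\gamma$ is identified exactly when $m$ fails to have $s$ such derivatives, and that the density is then identified too. No instrument is needed. When $m$ has exact smoothness $\beta\in[1/3,s)$, we find the minimax rates for $\gamma$ and for the density. The density can be estimated at the complete data rate if and only if $\beta\le s/(2s+1)$. We also give a test of MAR whose validity requires no smoothness of $m$.

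**Keywords:** density; membership missing; missing not at random; identification; minimax rate

## 1 Introduction

In a diagnostic study with a two-stage design, every subject has a screening result, but only some receive the gold standard. Tang, He and Gunzler [17] estimated the density of the screening result among the diseased by an inverse probability weighted (IPW) kernel estimate. Imputation estimates for the same problem were compared in [13]. These methods assume MAR, and [17] leaves open how to proceed when the status is missing not at random (MNAR).

MAR is generally regarded as untestable, because every MNAR model has a MAR counterpart that fits the observed data equally well [12]. However, anyone who smooths has made a second assumption, namely that the density has derivatives. Verification need not be smooth, since referral rules are often built from cutoffs. In the depression example of [17], the verification probability is a step function of age and illness burden. This raises the question we study: is the MAR counterpart of a model with smooth densities still smooth, and if not, can the true density be recovered from its smoothness?

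We work with the usual semiparametric logistic model for nonignorable verification. Its log odds ratio $\gamma$ is commonly varied in a sensitivity analysis [15], estimated from a follow-up sample [9], or identified through an instrument [16]. Without an instrument, identification has been obtained under parametric outcome models [11]. For verification bias, the closest result we know is that of Hu, Yu and Li [7], who take both the disease and verification models to be linear logistic regressions. Here neither the densities nor the dependence of verification on the test result is parametric.

Rough variation has been used for identification in other settings. Regression discontinuity designs use a jump [6] or a kink [4] at a known point, and Caetano [2] tests exogeneity through a discontinuity. In linear spatial regression, Datta and Stein [3] characterize when a slope is consistently estimable in terms of the relative smoothness of exposure and confounder, and Huang [8] gives minimax rates when the spectra are known. In our problem the rough function is unobserved, has no known location, and enters nonlinearly. We obtain an exact condition for identification, together with matching upper and lower bounds.

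Section 2 sets the notation and recalls the MAR case. Section 3 treats identification and introduces the estimate. Section 4 selects the bandwidths and gives the minimax rates. A test of MAR is in Section 5, verification rules with cutoffs are considered in Section 6, and Section 7 is a discussion. The proofs are in the appendix.

## 2 Kernel Smoothing Estimate under MAR

Let $T\in[0,1]$ be the test result, $D$ the disease indicator and $V$ the verification indicator. We observe $n$ independent copies of $(T,V,VD)$. Let $p=\Pr(D=1)$, let $f$ and $g$ be the densities of $T$ given $D=1$ and $D=0$, and put $\theta=pf$ and $\eta=(1-p)g$. The target is $f$.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. Fix an integer $s\ge2$, and let $W^s$ be the Sobolev space with $\|v\|_s^2=\|v\|^2+\|v^{(s)}\|^2$. We assume that

$$\theta,\eta\in W^s,\qquad \theta,\eta>0\ \text{ on }[0,1].\tag{1}$$

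For $s=2$, this is the smoothness condition $\int (f'')^2<\infty$ of [17], imposed on both groups. The verification model is

$$\operatorname{logit}\Pr(V=1\mid T=t,D=d)=m(t)+\gamma d,\tag{2}$$

where $m$ is bounded and measurable. MAR is the case $\gamma=0$.

The observed law is described by three subdensities of $T$. These are $a$ for verified diseased subjects, $b$ for verified non-diseased subjects, and $u$ for unverified subjects. Under (2),

$$\theta=a(1+e^{-m-\gamma}),\qquad \eta=b(1+e^{-m}),\qquad u=e^{-m}(e^{-\gamma}a+b).\tag{3}$$

With $\pi_i=\Pr(V_i=1\mid T_i)$ and a scaled kernel $K_h$, the IPW estimate of [17] is

$$\frac{\sum_i D_iV_i\pi_i^{-1}K_h(t-T_i)}{\sum_iD_iV_i\pi_i^{-1}}.$$

It estimates the density proportional to $a+ua/(a+b)$. Under MAR this density is $f$. For $s=2$, boundary effects aside, the mean integrated squared error (MISE) then has the complete data order $n^{-4/5}$.

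## 3 Identification and Estimation under MNAR

For any candidate value $x$ of $\gamma$, equations (3) have exactly one solution:

$$\theta_x=a+\frac{ua}{a+e^xb},\qquad \eta_x=\theta+\eta-\theta_x,\qquad m_x=\log\frac{e^{-x}a+b}{u}.\tag{4}$$

Thus, without (1), the data say nothing about $\gamma$. Substituting (3) into (4) gives

$$\theta_x-\theta=(1-e^{x-\gamma})S_x,\qquad \frac1{S_x}=e^m\Big(\frac1\eta+\frac{e^x}\theta\Big)+\frac1\eta+\frac{e^{x-\gamma}}\theta.\tag{5}$$

The second equation can be solved for $m$. A wrong value of $x$ therefore passes the roughness of $m$ into $\theta_x$.

**Theorem 1.** *Assume (1) and (2).*

*(a) If $m\notin W^s$, then $\gamma,m,p,f$ and $g$ are identified. If $m\in W^s$, then every value of $\gamma$ is compatible with the observed law, and $f$ is not identified unless $m$ and $f/g$ are both constant.*

*(b) Let $\gamma$ in (2) be an unknown function in $W^s$. Let $\Sigma$ be the set of points having no neighborhood on which $m$ agrees almost everywhere with a function in $W^s$. Then each of $\gamma(t)$, $\theta(t)$ and $\eta(t)$ is identified if and only if $t\in\Sigma$.*

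From now on $\gamma$ is constant. To obtain rates, we measure roughness at scale $\ell\in(0,1]$ by the smoothing spline criterion

$$|w|_\ell^2=\inf_{v\in W^s}\{\|w-v\|^2+\ell^{2s}\|v\|_s^2\}.$$

This is a quadratic form $\langle w,H_\ell w\rangle$ with $0\le H_\ell\le I$. We write $\langle\cdot,\cdot\rangle_\ell$ for its inner product. Note that $|w|_\ell\le\|w\|$ and $|w|_\ell\le\ell^s\|w\|_s$.

Let $\mathcal P_\beta(L)$ be the class of models $(\theta,\eta,m,\gamma)$ satisfying

$$L^{-1}\le\theta,\eta\le L,\qquad \|\theta\|_s,\ \|\eta\|_s,\ \|m\|_\infty,\ |\gamma|\le L,\tag{6}$$

and

$$L^{-1}\ell^\beta\le|m|_\ell\le L\ell^\beta\qquad\text{for all }0<\ell\le1.\tag{7}$$

Condition (7) is what we mean by exact smoothness $\beta$. It resembles the self-similarity conditions used for confidence bands [5]. A jump gives $\beta=1/2$ and a kink gives $\beta=3/2$ (Section 6).

The idea of the estimate is to choose the $x$ for which $\theta_x$ looks smoothest. It takes $s$ and $L$ as given and has three steps.

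*Imputation.* Let $\nu=n/4$, and take two disjoint subsamples whose sizes are independent Poisson($\nu$) variables. In the exponentially unlikely event that the sizes add to more than $n$, return $\hat\gamma=0$ and $\hat f=1$. Divide $[0,1]$ into bins of length $\delta\asymp(\log n)^2/n$, with $1/\delta$ a power of two. In a given bin, let $A$, $B$ and $U$ count the verified diseased, verified non-diseased and unverified subjects of the first subsample. With $q=1/(1+e^x)$, put

$$\psi_x(A,B)=\int_0^1qA(1-qy)^{A-1}\{1-(1-q)y\}^B\,dy,\qquad Y_x=\frac{A+U\psi_x(A,B)}{\nu\delta}.\tag{8}$$

This defines a step function $Y_x$. Define $\tilde Y_x$ in the same way from the second subsample. We impute $\psi_x$ instead of $A/(A+e^xB)$ because it estimates the corresponding ratio of expected counts with exponentially small bias.

*Estimating $\gamma$.* For $k$ a power of two, let $P_k$ be the orthogonal projection onto piecewise polynomials of degree less than $s$ on $k$ equal intervals. Let $\hat\gamma$ be the smallest minimizer over $[-L,L]$ of

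$$Q(x)=\langle P_kY_x,P_k\tilde Y_x\rangle_\ell.\tag{9}$$

Using two subsamples keeps sampling noise from being counted as roughness, much as in split-sample instrumental variables [1].

*Estimating $f$.* Take a power of two $k_0\asymp n^{1/(2s+1)}$. Let $\hat\theta$ be $P_{k_0}Y_{\hat\gamma}$ truncated to $[L^{-1},L]$, and put $\hat f=\hat\theta/\int\hat\theta$.

**Theorem 2.** *Let $1/3\le\beta<s$. There are constants $\ell_0,M,C$, depending only on $(s,\beta,L)$, with the following property. If $n$ is large, $n^{-1/(2s)}\le\ell\le\ell_0$ and $M/\ell\le k\le n^{0.3}$, then uniformly over $\mathcal P_\beta(L)$,*

$$E(\hat\gamma-\gamma)^2\le C\Delta,\qquad E\|\hat f-f\|^2\le C\{n^{-2s/(2s+1)}+\Delta\},$$

*where $\Delta=\ell^{2(s-\beta)}+kn^{-2}\ell^{-4\beta}$.*

The theorem rests on the following bounds for the variance and bias of $Y_x$. Here $\partial$ denotes differentiation in $x$.

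**Lemma 3.** *Assume (6). Let $|x|\le L$, $j\in\{0,1,2\}$, $k\le n^{0.3}$, and let $n$ be large.*

*(a) For every $z\in L^2$, $\operatorname{Var}\langle\partial^jY_x,z\rangle\le C\|z\|^2/n$.*

*(b) If (7) holds with $1/3\le\beta<s$, then $\|P_k(E\,\partial^jY_x-\partial^j\theta_x)\|\le Cn^{-1/2}$.*

*(c) If $\gamma=0$, then $\|EY_0-\theta\|\le Cn^{-1/2}$, whether or not (7) holds.*

## 4 Bandwidth Selection and Optimal Rates

The scale $\ell$ acts as a bandwidth. When it is large, the variation of $\theta$ itself is confused with roughness inherited from $m$. When it is small, that roughness is hidden by noise. Taking $k\asymp M/\ell$ and minimizing the order of $\Delta$ over the permitted range gives

$$\ell=n^{-1/\max(2s,\ s+\beta+1/2)}.$$

Then $\Delta\asymp\varepsilon_n^2$, where

$$\varepsilon_n=\begin{cases}n^{-(s-\beta)/(2s)},&\beta\le s-\frac12,\\[2pt] n^{-(s-\beta)/(s+\beta+1/2)},&\beta>s-\frac12.\end{cases}\tag{10}$$

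No estimate can improve on this order.

**Theorem 4.** *Let $1/3\le\beta<s$ and let $L$ exceed a constant depending on $(s,\beta)$. With infima taken over all estimates,*

$$\inf_{\tilde\gamma}\sup_{\mathcal P_\beta(L)}E(\tilde\gamma-\gamma)^2\asymp\varepsilon_n^2,\qquad \inf_{\tilde f}\sup_{\mathcal P_\beta(L)}E\|\tilde f-f\|^2\asymp n^{-2s/(2s+1)}+\varepsilon_n^2.$$

The change in (10) at $\beta=s-1/2$ occurs because, beyond this point, the informative oscillations of $m$ can be too small to detect individually. Only their combined effect is then visible.

**Corollary 5.** *In the setting of Theorem 4, the minimax MISE has the complete data order $n^{-2s/(2s+1)}$ if and only if $\beta\le s/(2s+1)$. The single choice $\ell=n^{-1/(2s)}$, $k\asymp\ell^{-1}\log n$ attains both minimax rates for every $\beta\in[1/3,s-1/2)$.*

The first statement follows by comparing exponents. For the second, the ratio of the second term of $\Delta$ to the first has order $\ell^{2s-2\beta-1}\log n$, which tends to zero.

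## 5 Testing the MAR Assumption

The statistic $Q(0)$ measures the roughness of the density that a MAR analysis would estimate. Take $\ell=n^{-2/(4s+1)}$ and $k\asymp\ell^{-1}\log n$, and reject MAR when $Q(0)>\ell^{2s}\log n$.

**Theorem 6.** *The rejection probability tends to zero uniformly over all models satisfying (6) with $\gamma=0$. For each $\beta\in[1/3,s)$, it tends to one uniformly over the models in $\mathcal P_\beta(L)$ with $|\gamma|\ge n^{-2(s-\beta)/(4s+1)}\log n$.*

The test does not depend on $\beta$. Under the null hypothesis, $m$ may be any measurable function bounded by $L$.

## 6 Verification Rules with Cutoffs

Suppose that $m$ is piecewise $C^s$ with finitely many breakpoints, and that its lowest discontinuous derivative has order $j<s$. Then (7) holds with $\beta=j+1/2$ and some $L$. Smoothing $m$ within distance $\ell$ of the breakpoints gives the upper bound. For the lower bound, take an interval of length $\ell$ centered at a jump of $m^{(j)}$. On it, the $L^2$ distance from $m$ to the polynomials of degree less than $s$ has order $\ell^{j+1/2}$, while any $v\in W^s$ is within $C\ell^s\|v\|_s$ of such a polynomial.

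For $s=2$, the smoothness used in [17], Theorem 4 gives the following orders.

| Verification mechanism | Minimax MISE |
|---|---|
| $1/3\le\beta\le2/5$ | $n^{-4/5}$ |
| $2/5\le\beta\le3/2$ | $n^{-(2-\beta)/2}$ |
| $3/2\le\beta<2$ | $n^{-(8-4\beta)/(5+2\beta)}$ |
| $m\in W^2$ | $f$ is in general not identified |

In particular, suppose the chance of verification jumps at some cutoff of the screening result. Giving up MAR then changes the order of the MISE only from $n^{-4/5}$ to $n^{-3/4}$, and the cutoff need not be known. A kink gives $n^{-1/4}$. In both cases the IPW estimate is inconsistent when $\gamma\ne0$, since by (5) the density it estimates is not in $W^2$.

## 7 Discussion

Under (1) and (2), a verification mechanism that is rougher than the densities supplies the information usually sought from an instrument. This suggests that an abrupt change in the intensity of referral can be useful in a design, provided it leaves the odds ratio in (2) unchanged.

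The conclusions depend on both group densities being smooth. A rejection in Section 5 is evidence against MAR and smoothness jointly, so heaped or rounded scores call for caution.

Several questions remain. Theorem 1 covers every bounded $m$, but the rates require (7) with $\beta\ge1/3$. This restriction controls the bias from variation of $m$ within a bin, and we do not claim that $1/3$ is the best threshold. We also do not claim that the separation in Theorem 6 is optimal. Rates with additional covariates or a varying $\gamma$ are not treated, and finite sample behavior has not been examined.

## Appendix

In the proofs of the rate results, $c$ and $C$ are positive constants depending only on $(s,\beta,L)$, and $n$ is large. All losses of our estimates are bounded, so we may ignore the event that the subsample sizes add to more than $n$. The bin counts are then independent Poisson variables. Under (6), the functions $a,b,u$ lie in $[c,C]$. A bar denotes averaging over bins.

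We use Moser's inequality [18, Chapter 13]. If $F$ is smooth near a compact set $\mathcal K$, and $v=(v_1,\dots,v_r)$ has components in $W^s$ and values in $\mathcal K$, then

$$\|F(v)\|_s\le C_{F,\mathcal K}\Big(1+\sum_i\|v_i\|_s\Big).$$

### Proof of Theorem 1

By (5),

$$m=\log\frac{1/S_x-1/\eta-e^{x-\gamma}/\theta}{1/\eta+e^x/\theta}.\tag{11}$$

(a) Any model with the same observed law has the form (4). If it satisfies (1) and $x\ne\gamma$, then $S_x\in W^s$ by (5), and $m\in W^s$ by (11). This proves the first statement.

If $m\in W^s$, then $\theta_x$ and $\eta_x$ satisfy (1) for every $x$. For $x\neq\gamma$, they give the same $f$ only if

$$\theta/S_x=(e^m+1)\theta/\eta+e^x(e^m+e^{-\gamma})$$

is constant in $t$. If this holds for two values of $x$, subtraction shows that $m$ is constant. Then $\theta/\eta$ is constant as well.

(b) Equations (4), (5) and (11) hold pointwise, so they apply when $x$ and $\gamma$ are functions. Suppose an observationally equivalent model has $x(t)\ne\gamma(t)$. By continuity, $1-e^{x-\gamma}$ is bounded away from zero near $t$. The argument in (a), applied on a small interval, gives $t\notin\Sigma$. Hence $x=\gamma$ on $\Sigma$.

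The inequality $|\theta_x-\theta|\le C|x-\gamma|$ holds almost everywhere, and therefore everywhere for the continuous versions. So $\theta$ and $\eta$ are also identified on $\Sigma$.

If $t\notin\Sigma$, take $x=\gamma+\chi$, where $\chi$ is smooth, $\chi(t)\ne0$, and $\chi$ is supported in a neighborhood on which $m$ is in $W^s$. The model (4) satisfies (1), and by (5) it changes all three values at $t$. ∎

### Properties of the roughness norm

**Lemma 7.**

*(a) There are linear operators $\Lambda_\ell$ with $\|\Lambda_\ell w\|_\infty\le C\|w\|_\infty$ and $\|w-\Lambda_\ell w\|+\ell^s\|\Lambda_\ell w\|_s\le C|w|_\ell$.*

*(b) If $w=(w_1,\dots,w_r)$ takes values in a compact set $\mathcal K$ near which $F$ is smooth, then $|F(w)|_\ell\le C_{F,\mathcal K}(\ell^s+\sum_i|w_i|_\ell)$.*

*(c) $\|w-P_kw\|\le C|w|_{1/k}$.*

*(d) If $|w|_\ell\le\ell^{1/3}$ for all $\ell\le1$, then $\|w-\bar w\|\le C\delta^{1/3}$.*

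*Proof.* (a) Extend $w$ to the line by higher order reflection, which is bounded on $L^2$, $L^\infty$ and $W^s$. Convolve with a smooth compactly supported kernel of order $s$ and bandwidth $\ell$. The resulting operator satisfies

$$\|\Lambda_\ell z\|+\ell^s\|\Lambda_\ell z\|_s\le C\|z\|,\qquad \|v-\Lambda_\ell v\|+\ell^s\|\Lambda_\ell v\|_s\le C\ell^s\|v\|_s.$$

Write $w=z+v$ and minimize over $v$.

(b) After multiplying by a cutoff function, we may take $F$ smooth and compactly supported. Let $v=\Lambda_\ell w$, which is uniformly bounded. Then $\|F(w)-F(v)\|\le C\sum_i\|w_i-v_i\|$, and Moser's inequality bounds $\|F(v)\|_s$. Now apply (a).

(c) This follows from $\|v-P_kv\|\le Ck^{-s}\|v\|_s$ and $\|I-P_k\|\le1$.

(d) Write $w=\sum_{i\ge0}v_i$, where $v_0=\Lambda_1w$ and $v_i=\Lambda_{2^{-i}}w-\Lambda_{2^{1-i}}w$. By (a), $\|v_i\|\le C2^{-i/3}$ and $\|v_i\|_s\le C2^{i(s-1/3)}$. Interpolation gives $\|v_i'\|\le C2^{2i/3}$. Thus $\|v_i-\bar v_i\|\le C2^{-i/3}\min(1,2^i\delta)$, and these bounds sum to at most $C\delta^{1/3}$. ∎

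Consider a model in $\mathcal P_\beta(L)$ and $|x|\le L$. Treating $x$ and $\gamma$ as constant functions, part (b) gives

$$|w|_\ell\le C\ell^\beta\quad(0<\ell\le1)\qquad\text{for }w=a,\ b,\ u,\ S_x,\ \theta_x,\ \partial\theta_x,\ \partial^2\theta_x.\tag{12}$$

Applied to (11), it gives $|m|_\ell\le C(\ell^s+|S_x|_\ell)$. Since $\beta<s$, there is an $\ell_0$ such that

$$|S_x|_\ell\ge c\ell^\beta\qquad(0<\ell\le\ell_0).\tag{13}$$

### Proof of Lemma 3

Let $\lambda=\nu\delta\asymp(\log n)^2$. The counts $A,B,U$ have means $\lambda\bar a,\lambda\bar b,\lambda\bar u$. The Poisson generating function gives

$$E\psi_x(A,B)=\frac{\bar a}{\bar a+e^x\bar b}\Big[1-e^{-\lambda\{q\bar a+(1-q)\bar b\}}\Big].\tag{14}$$

The exponential term and its first two derivatives in $x$ are $O(n^{-1})$.

(a) Put $z_1=1-qy$ and $z_0=1-(1-q)y$. Both lie in $[c,e^{-cy}]$. The increments of $\psi_x$ when $A$ or $B$ increases by one are, respectively,

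$$\int_0^1q\Big(1-\frac{qAy}{z_1}\Big)z_1^Az_0^B\,dy,\qquad-\int_0^1q(1-q)\frac{Ay}{z_1}z_1^Az_0^B\,dy.$$

Let $R=A+B$. Both integrands, and their first two derivatives in $x$, are bounded in absolute value by $C(1+yR)^3e^{-cyR}$. The increments of $\partial^j\psi_x$ are therefore bounded by $C/(1+R)$.

For a Poisson variable $N$ we have $\operatorname{Var}F(N)\le EN\cdot E\{F(N+1)-F(N)\}^2$ [10]. Applying this in each coordinate yields

$$\operatorname{Var}(\partial^j\psi_x)\le C\lambda E(1+R)^{-2}\le C/\lambda.$$

By (14), $|E\,\partial^j\psi_x|\le C$. Since $U$ is independent of $(A,B)$, we obtain $\operatorname{Var}(U\partial^j\psi_x)\le C\lambda$. Hence $\operatorname{Var}(\partial^jY_x)\le C/\lambda$ on each bin. By independence of the bins and the Cauchy–Schwarz inequality,

$$\operatorname{Var}\langle\partial^jY_x,z\rangle\le C\lambda^{-1}\delta\|z\|^2\le C\|z\|^2/n.$$

(b) Write $w=(a,b,u)$ and $\theta_x=\Phi_x(w)$, with $\Phi_x$ given by (4). By (14), $E\,\partial^jY_x=\partial^j\Phi_x(\bar w)+O(n^{-1})$. Expand $\partial^j\Phi_x(w)$ about $\bar w$ and average over each bin. The linear term vanishes, so (12) and Lemma 7(d) give

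$$\big\|\partial^j\Phi_x(\bar w)-\overline{\partial^j\theta_x}\big\|_{L^1}\le C\|w-\bar w\|^2\le C\delta^{2/3}.$$

Let $v$ be a unit vector in the range of $P_k$. Then $\|v\|_\infty\le C\sqrt k$. The bins are nested in the $k$ intervals, so also $\|v-\bar v\|\le Ck\delta$. Using $\langle z-\bar z,v\rangle=\langle z,v-\bar v\rangle$ with $z=\partial^j\theta_x$, we find

$$|\langle E\,\partial^jY_x-\partial^j\theta_x,v\rangle|\le C(\sqrt k\,\delta^{2/3}+k\delta+n^{-1})\le Cn^{-1/2}.$$

(c) When $\gamma=0$, the ratio $\bar a/(\bar a+\bar b)$ is a weighted average over the bin of the Lipschitz function $\theta/(\theta+\eta)$. Also

$$\Phi_0(\bar w)=(\bar\theta+\bar\eta)\,\frac{\bar a}{\bar a+\bar b}.$$

Hence $EY_0=\theta+O(\delta)$ uniformly. ∎

### Proof of Theorem 2

Put $\mu_x=P_kEY_x$, $\xi_x=P_kY_x-\mu_x$ and $\tilde\xi_x=P_k\tilde Y_x-\mu_x$. Recall that $n^{-1/2}\le\ell^s$.

Lemmas 3(b) and 7(c), with (12), give $|\partial^j\mu_x|_\ell\le C\ell^\beta$ for $j\le2$. They also give $|P_k\theta|_\ell\le C\ell^s$. For $M$ large, (12) and (13) give

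$$|P_kS_x|_\ell\ge c\ell^\beta-Ck^{-\beta}\ge c\ell^\beta/2.$$

It follows from (5) and Lemma 3(b) that

$$|\mu_\gamma|_\ell\le C\ell^s,\qquad|\mu_x|_\ell\ge c|x-\gamma|\ell^\beta-C\ell^s.\tag{15}$$

The random part of the criterion is

$$Z(x)=Q(x)-|\mu_x|_\ell^2=\langle\mu_x,\xi_x+\tilde\xi_x\rangle_\ell+\langle\xi_x,\tilde\xi_x\rangle_\ell.$$

For nonrandom $z$ we have $\|P_kH_\ell z\|\le|z|_\ell$. Thus Lemma 3(a) gives, for $i,j\le2$,

$$E\langle z,\partial^j\xi_x\rangle_\ell^2\le\frac{C|z|_\ell^2}n,\qquad E\|\partial^j\xi_x\|^2\le\frac{Ck}n,\qquad E\langle\partial^i\xi_x,\partial^j\tilde\xi_x\rangle_\ell^2\le\frac{Ck}{n^2}.\tag{16}$$

The second bound comes from summing over an orthonormal basis of the range of $P_k$. The third follows from the first two by conditioning on one subsample.

Let $\Gamma=\sup_{|x|\le L}|Z'(x)|$. Since $\Gamma^2\le C\int_{-L}^L\{Z'(x)^2+Z''(x)^2\}dx$, the product rule and (16) give

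$$E\Gamma^2\le C(\ell^{2\beta}/n+k/n^2).$$

The inequality $Q(\hat\gamma)\le Q(\gamma)$ implies $|\mu_{\hat\gamma}|_\ell^2\le|\mu_\gamma|_\ell^2+|\hat\gamma-\gamma|\Gamma$. By (15),

$$(\hat\gamma-\gamma)^2\ell^{2\beta}\le C\ell^{2s}+C|\hat\gamma-\gamma|\Gamma.$$

Therefore $(\hat\gamma-\gamma)^2\le C\{\ell^{2(s-\beta)}+\ell^{-4\beta}\Gamma^2\}$. Taking expectations and using $n^{-1}\le\ell^{2s}$ proves the first claim.

For the density, let $\xi_x^0=P_{k_0}(Y_x-EY_x)$. Lemma 3(b) and (5) give

$$\|P_{k_0}Y_{\hat\gamma}-\theta\|\le\sup_{|x|\le L}\|\xi^0_x\|+C(n^{-1/2}+|\hat\gamma-\gamma|+k_0^{-s}).$$

As above,

$$E\sup_{|x|\le L}\|\xi_x^0\|^2\le C\int_{-L}^L E(\|\xi_x^0\|^2+\|\partial\xi_x^0\|^2)\,dx\le Ck_0/n.$$

Truncation does not increase the error. Normalization multiplies it by at most a constant, because $\int\hat\theta\ge L^{-1}$. ∎

### Proof of Theorem 4

The upper bounds follow from Theorem 2. For the lower bounds we use Le Cam's method [19, Chapter 2] in the following form. Suppose a parameter is constant on the support of each of two priors, and the two values are at distance $d$. If the two mixture laws of the data have squared Hellinger distance at most $1/4$, then the minimax squared risk is at least $cd^2$.

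*Step 1: a family of mechanisms.* Fix a smooth $\Psi$ compactly supported in $(0,1)$ such that $\varphi=\Psi^{(s)}$ has $\|\varphi\|=1$. Let $J_i$, $i\ge4$, be positive integers with

$$J_i\ge2^{i(1-2\beta)},\qquad \sum_{i\ge4} J_i2^{-i}\le1.$$

The choice $J_i=\lceil2^{i(1-2\beta)}\rceil$ is allowed, since $\beta\ge1/3$.

Lay out consecutive disjoint intervals, $J_i$ of them of length $2^{-i}$ for each $i$. On each interval of length $2^{-i}$, place a copy of $\pm h_i\varphi$ with its argument rescaled to that interval, where $h_i^2=2^{i(1-2\beta)}/J_i\le1$. Let $m^{[i]}$ be the sum of the bumps at level $i$, and let $m=\sum_im^{[i]}$. Then

$$\|m^{[i]}\|=2^{-i\beta},\qquad\|m^{[i]}\|_s\le C2^{i(s-\beta)}.$$

Approximating $m$ by the levels with $2^{-i}>\ell$ gives $|m|_\ell\le C\ell^\beta$. In the other direction, integration by parts gives $|\langle v,m^{[i]}\rangle|\le C2^{-is}\|v\|_s\|m^{[i]}\|$. Since $\langle m,m^{[i]}\rangle=\|m^{[i]}\|^2$, we get

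$$\|m^{[i]}\|\le\|m-v\|+C2^{-is}\|v\|_s\qquad\text{for every }v\in W^s.$$

Taking the first $i\ge4$ with $2^{-i}\le\ell$ shows that $|m|_\ell\ge c\ell^\beta$. The constants in this step depend only on $(s,\beta)$. So for $L$ large, $(\frac12,\frac12,m,0)\in\mathcal P_\beta(L/2)$ for all such $J_i$ and all signs.

*Step 2: the complete data term.* Fix such an $m$, with $\gamma=0$ and $\eta=1/2$. Let $\theta=f/2$, where $f$ ranges over the densities in a small $W^s$ ball about 1. The observed data arise from the complete data by a randomization that does not depend on $f$. The classical lower bound $cn^{-2s/(2s+1)}$ for the MISE [19] therefore applies.

*Step 3: the first rate in (10).* Take any model in $\mathcal P_\beta(L/2)$. Let $\ell=n^{-1/(2s)}$, $\varepsilon=c_1\ell^{s-\beta}$ and $x=\gamma+\varepsilon$, with $c_1$ a small constant. Define a second model by

$$\theta^*=\theta+(1-e^\varepsilon)\Lambda_\ell S_x,\qquad\eta^*=\theta+\eta-\theta^*,\qquad m^*=m_x,\qquad\gamma^*=x.$$

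By Lemma 7(a) and (12), $\|\theta^*-\theta\|_\infty\le C\varepsilon$ and $\|\theta^*-\theta\|_s\le Cc_1$. Also

$$m_x-m=\log\frac{e^{-\varepsilon}a+e^\gamma b}{a+e^\gamma b}=\varepsilon F(a,b,\gamma,\varepsilon)$$

for a smooth $F$. Hence $\|m_x-m\|_\infty\le C\varepsilon$ and $|m_x-m|_{\ell'}\le C\varepsilon(\ell')^\beta$ for all $\ell'\le1$. The second model thus lies in $\mathcal P_\beta(L)$.

The second model has the same verification mechanism as $(\theta_x,\eta_x,m_x,x)$, whose observed law is that of the first model. The two sets of observed subdensities therefore differ in $L^2$ by at most $C\|\theta^*-\theta_x\|\le C\varepsilon\ell^\beta$. They are bounded below, so the squared Hellinger distance for $n$ observations is at most $Cn\varepsilon^2\ell^{2\beta}=Cc_1^2$.

The values of $\gamma$ differ by $\varepsilon$. For the densities,

$$\|f^*-f\|\ge\varepsilon\inf_{r\in\mathbb R}\|\Lambda_\ell S_x-r\theta\|.$$

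The minimizing $r$ is bounded, and $\|\Lambda_\ell S_x-S_x\|\to0$. For bounded $r$, (13) at a fixed small scale $\ell_1$ gives $\|S_x-r\theta\|\ge c\ell_1^\beta-C\ell_1^s>0$. So $\|f^*-f\|\ge c\varepsilon$, and both risks are at least $c\varepsilon^2$.

*Step 4: the second rate in (10).* Let $\beta>s-1/2$. We compare two mixtures, in the spirit of [14]. Take $\ell=2^{-I}\asymp n^{-1/(s+\beta+1/2)}$ and $\varepsilon=c_1\ell^{s-\beta}$. In Step 1, use $J_i=1$ and positive signs for $i<I$. Use $J_i=2^{I-2}$ and independent fair signs for $i\ge I$. Let $m^\circ=\sum_{i<I}m^{[i]}$, so that $\|m^\circ\|_s\le C\ell^{\beta-s}$.

The first prior uses the model $(\frac12,\frac12,m,0)$. For this model, (4) and (5) give

$$\theta_\varepsilon=\frac12+\frac{1-e^\varepsilon}{2(1+e^\varepsilon)(1+e^m)},\qquad m_\varepsilon=m+\log\frac{1+e^{-\varepsilon}}2.$$

The second prior uses $(\theta^*,1-\theta^*,m_\varepsilon,\varepsilon)$, where $\theta^*$ is $\theta_\varepsilon$ with $m^\circ$ in place of $m$. Moser's inequality gives $\|\theta^*-\frac12\|_s\le Cc_1$, so both priors are supported on $\mathcal P_\beta(L)$. Neither $f$ nor $f^*$ depends on the signs. Because $m^\circ$ contains the fixed bump $m^{[4]}$, we have $\|f^*-f\|\ge c\varepsilon$.

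In all of these models $T$ is uniform, so we condition on $T_1,\dots,T_n$. Outside the random bumps, $m=m^\circ$ and the conditional laws of $O=(V,VD)$ agree. Inside a random bump, $m^\circ=0$. There the conditional law of $O$ is $G_0(m(t))$ under the first prior and $G_\varepsilon(m(t))$ under the second. Here $G_\varepsilon(y)$ is a positive probability vector on three points, smooth in $(\varepsilon,y)$, with $G_\varepsilon(0)=G_0(0)$.

Consider one random bump, with amplitude $h=h_i$ and sign $\sigma$, containing $N$ subjects. Let $\sigma y_1,\dots,\sigma y_N$ be the values of $m$ at these subjects. For $\tau\in\{0,\varepsilon\}$, put

$$z_r^\tau(\sigma)=\frac{G_\tau(\sigma y_r)(O_r)}{G_0(0)(O_r)}-1,\qquad \mathcal L_\tau=E_\sigma\prod_{r=1}^N\{1+z_r^\tau(\sigma)\}.$$

Thus $\mathcal L_\tau$ is the mixture density with respect to $G_0(0)^{\otimes N}$. Under this reference law and for fixed $\sigma$, the $z_r^\tau(\sigma)$ are centered and independent across $r$. Taylor expansion gives

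$$|z_r^\tau|\le Ch,\qquad|z_r^\varepsilon-z_r^0|\le C\varepsilon h,\qquad|E_\sigma(z_r^\varepsilon-z_r^0)|\le C\varepsilon h^2.$$

Suppose first that $Nh^2\le1$. The inequality between arithmetic and geometric means gives

$$\mathcal L_0\ge\prod_r\big[\{1+z_r^0(1)\}\{1+z_r^0(-1)\}\big]^{1/2}\ge e^{-CNh^2}\ge c.$$

Expand the products in $\mathcal L_\varepsilon-\mathcal L_0$. Terms indexed by different subsets of $\{1,\dots,N\}$ are orthogonal under the reference law. The squared Hellinger distance is therefore at most

$$CE(\mathcal L_\varepsilon-\mathcal L_0)^2\le C\varepsilon^2\Big\{Nh^4+\sum_{j\ge2}\binom Nj j^2(Ch)^{2j}\Big\}\le C\varepsilon^2N^2h^4.$$

If $Nh^2>1$, convexity of the squared Hellinger distance gives the bound $C\varepsilon^2Nh^2$. This is again at most $C\varepsilon^2N^2h^4$.

Given the test results, different bumps are independent, and the squared Hellinger distance is subadditive over products. At level $i$ we have $EN^2\le n^24^{-i}+n2^{-i}$. The squared Hellinger distance between the two full mixtures is thus at most

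$$C\varepsilon^2\sum_{i\ge I}J_ih_i^4(n^24^{-i}+n2^{-i})\le C\varepsilon^2(n^2\ell^{4\beta+1}+n\ell^{4\beta})\le Cc_1^2.$$

The last step uses $n\ell\ge1$ and $n^2\ell^{2s+2\beta+1}\le C$. Choosing $c_1$ small completes the proof. ∎

### Proof of Theorem 6

The bounds (16) use only (6). For the stated $\ell$ and $k$, we have $n^{-1}\le\ell^{2s}$ and $k/n^2\le C\ell^{4s}\log n$. Hence

$$EZ(0)^2\le C\{\ell^{2s}|\mu_0|_\ell^2+\ell^{4s}\log n\}.$$

If $\gamma=0$, Lemma 3(c) gives $|\mu_0|_\ell\le C\ell^s$. Chebyshev's inequality then bounds the rejection probability by $C/\log n$.

Under the stated alternatives, $|\gamma|\ge\ell^{s-\beta}\log n$, and (15) gives $|\mu_0|_\ell\ge c\ell^s\log n$. With probability tending to one uniformly,

$$Q(0)\ge|\mu_0|_\ell^2/2\ge c\ell^{2s}(\log n)^2,$$

and the test rejects. ∎
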